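# Exact Minimax Variance of Longitudinal Treatment Effects under Hölder Covariate Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much variance a time-homogeneous transition model can remove from longitudinal treatment effects in randomized experiments with static regimes. The state is a Markov chain on $[0,1]^d$, observed for a fixed number of periods. Its transition densities are $\beta$-Hölder and bounded below, and the outcome is a known bounded function of the state. Suppose that $d/(2\beta)$ is not an integer larger than one, and put $J=\max\{1,\lfloor d/(2\beta)\rfloor\}$. Although the chain has order one, the local asymptotic minimax variance equals the semiparametric efficiency bound of a Markov model of order $J$. This holds under a positivity condition on blocks of $J$ treatments, which is also necessary for uniformly root-$n$ estimation of a regime's mean. We give the variance in closed form and construct an asymptotically normal estimator that attains it.

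## 1 Introduction

Randomized experiments often follow each unit for many periods, and the resulting trajectories look like a source of precision. Chihara et al. (2026) propose to use them through transition kernels. They derive the efficiency bound when the kernels may depend arbitrarily on time and history. In a two-arm A/B test, however, their correction term telescopes, and their bound equals the bound for baseline adjustment (Hahn, 1998). A first-order gain from post-treatment covariates then requires a restriction on the dynamics.

The natural restriction is that the same transition law operates in every period. Efficiency theory for Markov decision processes promises large gains under it, but the known efficient estimators need accurate nuisance estimates. These are unavailable when the dimension $d$ is large relative to the smoothness $\beta$. Randomization still guarantees a root-$n$ estimator for every regime that was run, so convergence rates cannot say what the transition model is worth. The question concerns the constant.

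In this paper, we find that constant. Structure finer than the sampling resolution $n^{-1/d}$ can have amplitude $n^{-\beta/d}$, and it can carry information from one period to the next. Over $\ell$ transitions it imitates a memory of length $\ell$ and size $n^{-\ell\beta/d}$, which exceeds the sampling error when $\ell<d/(2\beta)$. We prove that every local perturbation with such a memory can be imitated, and that nothing else is lost. The minimax variance is therefore a step function of $d/(2\beta)$. It starts at the Markov bound and, for regimes that were run, ends at the bound of Chihara et al.

**Contributions.** Under Assumptions 1–3, with $d/(2\beta)\notin\{2,3,\dots\}$ and $J=\max\{1,\lfloor d/(2\beta)\rfloor\}$:

(i) We identify the exact local minimax variance, over all estimators, for any static design and any contrast of regimes that it covers in blocks of length $J$.

(ii) We construct an estimator that attains this variance.

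(iii) We show that this coverage is necessary for uniformly root-$n$ estimation of a regime's mean.

(iv) For an A/B test of length $T$, we show that transition modeling lowers the minimax variance of the effect at time $t\le T$ if and only if $J\le t$ and $J<T$.

**Outline.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 builds the estimator, Section 5 states the main results, and Section 6 gives examples. Section 7 concludes. Proofs are in Appendix B.

## 2 Related Work

**Longitudinal treatment effects.** Kallus and Uehara (2020, 2022) derive efficiency bounds for non-Markov, Markov and time-homogeneous decision processes, and attain them under rate conditions on the nuisances. Tran et al. (2024) use homogeneity to infer long-term effects from short experiments. Shi et al. (2021) allow slower nuisance rates by using a bounded conditional density ratio. On a continuous state space that ratio contains a point mass at the starting state, so their conditions do not cover our model.

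Weights that combine a lagged state density ratio with a few steps of treatment weighting were proposed by Yuan et al. (2021); see also Hu and Wager (2023). Our influence function has this form. We show that smoothness determines the optimal lag.

**Regression adjustment.** Baseline adjustment is well understood (Hahn, 1998; Lin, 2013). Chihara et al. (2026) treat general static regimes with unrestricted kernels. Their influence function is ours when $J$ exceeds the length of the regime.

**Semiparametric estimation.** Efficiency bounds need not be attainable (Ritov and Bickel, 1990; Robins and Ritov, 1997). The threshold $\beta=d/4$ is familiar from quadratic and doubly robust functionals (Birgé and Massart, 1995; Robins et al., 2009), and our lower bound builds on their random-bump priors.

Our correction uses ideas from higher-order influence functions (Robins et al., 2008), estimated Gram matrices (Liu et al., 2017) and multiple sample splits (Newey and Robins, 2018). Its recursion is the projection identity of Zwanzig (1961) and Mori (1965). Memory terms and multi-step data have been used to reduce projection bias by Lorpaiboon et al. (2024) and Duan and Wainwright (2022).

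We know of no earlier determination of the minimax variance in a nonparametric time-homogeneous transition model with $\beta<d/4$.

## 3 Problem Definition

Fix a number of periods $T$ and a finite treatment set $\mathcal W$. The state $X_j\in\mathcal X=[0,1]^d$ collects the covariates and the latest outcome, and $X_0$ is the baseline. The outcome is $Y_j=f(X_j)$, where $f$ is known, measurable, bounded by one and not almost everywhere constant. We observe $n$ independent copies of $(X_0,\dots,X_T,\bar W)$, where $\bar W=(W_1,\dots,W_T)$.

**Assumption 1 (Randomization).** $\bar W$ is drawn from a known law $\pi$, independently of $X_0\sim\nu$.

**Assumption 2 (Homogeneous transitions).** Given $\bar W$ and $X_0,\dots,X_{j-1}$, the state $X_j$ has law $P_{W_j}(X_{j-1},\cdot)$. The same kernels govern regimes that were not run.

**Assumption 3 (Smoothness).** For known $\beta>0$ and $M>1$, the Lebesgue density of $\nu$ lies in $[1/M,M]$, and
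$$P_w(x,dy)=p_w(x,y)\,\nu(dy),\qquad p_w\ge 1/M,\qquad \|p_w\|_{C^\beta(\mathcal X^2)}\le M .$$

Let $\mathcal M$ be the set of such parameters $\eta=(\nu,(p_w))$. Distance on $\mathcal M$ is the sup distance between baseline densities plus the largest $C^\beta$ distance between the $p_w$. We call $\eta$ *interior* if it satisfies Assumption 3 with some $M'<M$. The density of $\nu$ may be smooth or rough.

### 3.1 Parameters of Interest

A finite regime is a word $u=(u_1,\dots,u_t)$, where $t$ may exceed $T$. Define
$$\nu^u_k=\nu P_{u_1}\cdots P_{u_k},\qquad \rho^u_k=\frac{d\nu^u_k}{d\nu},\qquad \Gamma_k=P_{u_{k+1}}\cdots P_{u_t}f,$$
and $D_k(x,y)=\Gamma_k(y)-\Gamma_{k-1}(x)$. The mean outcome is $\mu(u)=\nu\Gamma_0$.

We write $w^t$ for $t$ repetitions of $w$. We also allow the perpetual regime $w^\infty$, with $\mu(w^\infty)=\lim_t\mu(w^t)$. The target is a finite combination $\theta=\sum_u\alpha_u\mu(u)$ with known nonzero coefficients, such as $\mathrm{ATE}(t)=\mu(1^t)-\mu(0^t)$.

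## 4 Estimation Method

### 4.1 Influence Function of Order $J$

Fix an integer $J\ge1$ and write $k^\circ=\max(k-J,0)$. The *context* of a word $u$ at time $k$ is
$$c_k(u)=(u_{k^\circ+1},\dots,u_k).$$
Thus the contexts are the blocks of $J$ consecutive treatments and the initial blocks of length less than $J$. The only context of $w^\infty$ is $w^J$.

**Definition (Coverage).** A regime is *$J$-covered* if each of its contexts is a context of $\bar W$ with positive probability.

For a $J$-covered word $u$, put
$$m_c=\sum_{j=1}^T\sum_{\bar w}\pi(\bar w)\,1\{c_j(\bar w)=c\}\,\rho^{\bar w}_{j^\circ},\qquad \omega_k=\frac{\rho^u_{k^\circ}}{m_{c_k(u)}},$$
$$\varphi_{J,u}=\Gamma_0(X_0)-\mu(u)+\sum_{k}\sum_{j=1}^T1\{c_j(\bar W)=c_k(u)\}\,\omega_k(X_{j^\circ})\,D_k(X_{j-1},X_j).\tag{1}$$
Here $k$ runs from $1$ to $t$. For $u=w^\infty$ there is the single index $k=\infty$. In that case $\Gamma_0=\mu(u)$, the law $\nu^u_{k^\circ}$ is the invariant law of $P_w$, and
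$$D_\infty(x,y)=\sum_{i\ge0}\{P_w^if(y)-P_w^{i+1}f(x)\}.$$
Finally, set
$$\varphi_J=\sum_u\alpha_u\varphi_{J,u},\qquad V_J=\mathbb E[\varphi_J^2].$$

In the *order-$J$ model*, the law of $X_j$ given the past is an arbitrary function of $c_j(\bar W)$ and $(X_{j^\circ},\dots,X_{j-1})$. For a word $c$ of length $\ell\le J$, let $\mathcal H_c$ consist of the square-integrable functions of $(x_0,\dots,x_\ell)$ that integrate to zero against $P_{c_\ell}(x_{\ell-1},dx_\ell)$.

A *direction* is a function $h\in L^2(\nu)$ with $\nu h=0$, together with functions $G_c\in\mathcal H_c$. Its score, and the derivative of $\mu(u)$ along it, are
$$S=h(X_0)+\sum_{j=1}^TG_{c_j(\bar W)}(X_{j^\circ},\dots,X_j),\qquad \kappa_u=\nu(h\Gamma_0)+\sum_k\mathbb E_u[G_{c_k(u)}D_k].\tag{2}$$
In the last expectation, the block starts from $\nu^u_{k^\circ}$ and moves under $c_k(u)$, and $D_k$ acts on its last two states. Put $\kappa=\sum_u\alpha_u\kappa_u$.

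**Lemma 1 (Order-$J$ bound).** *If every regime in $\theta$ is $J$-covered, then $\varphi_J$ is a score of the form (2), and $\kappa=\mathbb E[\varphi_JS]$ for every direction. Thus $V_J$ is the semiparametric efficiency bound of the order-$J$ model.*

These models are nested, so $V_J$ is nondecreasing in $J$. The classical efficiency bound for $\mathcal M$ is $V_1$.

### 4.2 Bias Decomposition

Fix a $J$-covered word $u$ of length $t$, and abbreviate $P_k=P_{u_k}$. Take pilot functions $\hat\Gamma_k$ and $\hat\omega_k$ with $\hat\Gamma_t=f$. For $k<J$, the weight $\omega_k$ is a known constant and we set $\hat\omega_k=\omega_k$. Let $\hat\psi$ be (1) with the pilots inserted and $-\mu(u)$ omitted.

Define functions and measures
$$\gamma_k=P_k\hat\Gamma_k-\hat\Gamma_{k-1},\qquad \lambda_k=\hat\omega_k\,m_{c_k(u)}\,\nu,$$
$$\zeta_0=\nu-\lambda_J,\qquad \zeta_s=\lambda_{s+J-1}P_s-\lambda_{s+J}\quad(1\le s\le t-J).$$

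**Lemma 2 (Bias).** *For fixed pilots,*
$$\mu(u)-\mathbb E\hat\psi=\sum_{k=J}^t\sum_{s=0}^{k-J}b_{s,k},\qquad b_{s,k}=\zeta_sP_{s+1}\cdots P_{k-1}\gamma_k .$$

Each $b_{s,k}$ has at least $J-1$ kernels between its two small factors. This lets us estimate it without adding first-order variance.

### 4.3 Estimation Procedure

Suppose $(J+1)\beta>d/2$, and choose $\delta\in(0,1)$ with $(1-\delta)(J+1)\beta>d/2$. Let $t\le t_n:=\lceil(\log n)^2\rceil$. Set aside $O(t_n)$ folds of $N=\lfloor n/(\log n)^3\rfloor$ units each, one of which is the pilot fold. The other $n-o(n)$ units form the main fold.

**Step 1. Nuisance estimation.** Divide $\mathcal X$ into about $n^{1/10}$ equal cubes $I$. On the pilot fold, estimate $\nu(I)$, $\nu(f1_I)$ and
$$\Pr(X_j\in I'\mid X_{j-1}\in I,\ W_j=w)/\nu(I')$$
by sample averages and their ratios. Here $j$ is a time at which the design uses $w$. The last quantity gives a histogram estimate of $p_w$.

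Compute the functions $\rho$ and $\Gamma$ from these histograms by their defining recursions. Replace each $\rho$, and each $\Gamma_k$ with $k<t$, by a nearest point in sup norm in a fixed $C^\beta$ ball containing the truth. For $\rho$, also impose $\rho\ge1/M$. This gives $\hat\Gamma_k$ and $\hat\omega_k$.

**Step 2. Projections.** Now divide $\mathcal X$ into $K\asymp n^{1-\delta}$ equal cubes, and put $a=K^{-\beta/d}$. Let $e$ be a cube-by-cube Lebesgue-orthonormal basis of the piecewise polynomials of degree less than $\lceil\beta\rceil$.

For each $0\le j<t$, the block $(u_{j+1},\dots,u_{\min(j+J,t)})$ lies within a context. It therefore occurs in some $\bar w$ with $\pi(\bar w)>0$, starting at a position $j'+1$. Put $\varpi_j=\nu^{\bar w}_{j'}$. Let $\Pi_j$ be the orthogonal projection onto the span of $e$ in $L^2(\varpi_j)$, and let $R_j=\mathrm{Id}-\Pi_j$.

Estimate the Gram matrix $\int ee^\top d\varpi_j$ by the pilot-fold average $\hat\Omega_j$ of $1\{\bar W=\bar w\}\,e(X_{j'})e(X_{j'})^\top/\pi(\bar w)$. Define
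$$Q_j(x,y)=e(x)^\top\hat\Omega_j^{-1}e(y),\qquad \hat\Pi_jv=\int Q_j(\cdot,y)v(y)\,\varpi_j(dy),$$
and $\tilde\Pi_j=\mathrm{Id}-(\mathrm{Id}-\hat\Pi_j)^q$ with $q=\lceil3/\delta\rceil$.

The following are expectations over a single unit:
$$\hat\Pi_jP_{j+1}\cdots P_{j+i}v(x)=\mathbb E\Big[\frac{1\{\bar W=\bar w\}}{\pi(\bar w)}Q_j(x,X_{j'})\,v(X_{j'+i})\Big],\quad 0\le i\le\min(J,t-j),\tag{3}$$
$$\lambda_kP_{k^\circ+1}\cdots P_{k^\circ+i}v=\mathbb E\sum_j1\{c_j(\bar W)=c_k(u)\}\,\hat\omega_k(X_{j^\circ})\,v(X_{j^\circ+i}),\quad 0\le i\le\min(k,J).\tag{4}$$
Since $\lambda_k=\nu$ for $k<J$, equation (4) and the identity $\nu v=\mathbb Ev(X_0)$ also express $\zeta_sP_{s+1}\cdots P_{s+i}v$ in this way, for $0\le i<J$.

**Step 3. Recursion with memory.** Fix $(s,k)$ and let $L=k-1-s\ge J-1$. From now on we suppress time indices on $P,\Pi,R,\zeta,\gamma$, since position in a product determines them. Thus $b_{s,k}=\zeta P^L\gamma$. For $0\le l<J$, define
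$$B_l=\Pi P(RP)^l,\qquad v_l=\Pi(PR)^l\gamma,\qquad U_l=\zeta(RP)^l .$$

Replace $\Pi$ by $\tilde\Pi$ throughout, including inside $R$, to get $\tilde B_l,\tilde v_l,\tilde U_l$. After multiplying out, each is a linear combination of boundedly many products of factors $\hat\Pi P^i$ with $i\le J$ and $\zeta P^i$ with $i<J$. In $\tilde v_l$ these products act on $\hat\Gamma_k$ or $\hat\Gamma_{k-1}$.

Replace every factor by its sample average from (3) or (4), each on a separate fold, to get $\hat B_l,\hat v_l,\hat U_l$. Using fresh folds for each $i=0,\dots,L$ and for the final step, compute
$$\hat z_i=\sum_{l<\min(i,J)}\hat B_l\hat z_{i-1-l}+1\{i<J\}\hat v_i,\qquad \hat b_{s,k}=\sum_{l<J}\hat U_l\hat z_{L-l}.\tag{5}$$
Folds may be reused across pairs $(s,k)$ and across regimes.

The estimator $\hat\mu(u)$ is the main-fold average of $\hat\psi$ plus $\sum_{s,k}\hat b_{s,k}$. We clip it to $[-C_0,C_0]$ for a large constant $C_0$, and set it to zero if a pilot is undefined. For $w^\infty$, cut a design sequence after an occurrence of $w^J$, extend it with $w$ to length $t_n$, and use that word. Put $\hat\theta=\sum_u\alpha_u\hat\mu(u)$.

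### 4.4 Statistical Inference

The proof of Theorem 3 shows that $\hat\psi$ converges uniformly to $\mu(u)+\varphi_{J,u}$ in probability. Hence the main-fold sample variance $\hat V$ of $\sum_u\alpha_u\hat\psi_u$ is consistent for $V_J$. When $V_J>0$, Wald intervals with standard error $(\hat V/n)^{1/2}$ have the nominal asymptotic coverage.

## 5 Asymptotic Distribution

Assumptions 1–3 hold throughout, and $\mathbb P_n$ denotes the average over all $n$ units.

**Theorem 3 (Asymptotic normality).** *Let $J\ge1$ satisfy $(J+1)\beta>d/2$, and let every regime in $\theta$ be $J$-covered. Then*
$$\sup_{\eta\in\mathcal M}\ n\,\mathbb E_\eta\big(\hat\theta-\theta-\mathbb P_n\varphi_J\big)^2\to0 .$$
*In particular, $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,V_J)$.*

*If the word $w^J$ is $J$-covered and $\hat\mu(w^{t_n})$ is used for all $t>t_n$, the expansion for $\mu(w^t)$ holds with $\sup_{1\le t\le\infty}$ inside the expectation.*

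The next theorem is the main result. Define the local minimax risk
$$\mathcal R_n(\eta,r)=n\inf_{\tilde\theta}\ \sup_{\eta'\in\mathcal M:\ \mathrm{dist}(\eta',\eta)\le r}\mathbb E_{\eta'}\big(\tilde\theta-\theta(\eta')\big)^2,$$
where the infimum is over all estimators.

**Theorem 4 (Exact minimax variance).** *Let $d/(2\beta)\notin\{2,3,\dots\}$ and $J=\max\{1,\lfloor d/(2\beta)\rfloor\}$.*

*(a) If every regime in $\theta$ is $J$-covered, then at every interior $\eta$,*
$$\lim_{r\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\eta,r)=\lim_{r\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\eta,r)=V_J(\eta).$$

*(b) Suppose that some context is missing from the design and belongs to exactly one regime in $\theta$. This includes $\theta=\mu(u)$ for any $u$ that is not $J$-covered. Then for every $B>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\eta\in\mathcal M}\ \Pr{}_\eta\big(\sqrt n\,|\tilde\theta-\theta(\eta)|>B\big)\ge\tfrac1{80}.$$

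Part (a) applies even when $\eta$ itself is infinitely smooth. The order $J$ is set by the class over which performance is required.

Now consider an A/B test, with $\pi(w^T)=\pi_w\in(0,1)$ for $w=0,1$ and $\pi_0+\pi_1=1$. For $t\le T$, the bound for baseline adjustment is
$$V^{\rm base}(t)=\mathrm{Var}\big\{(P_1^tf-P_0^tf)(X_0)\big\}+\sum_{w}\frac{\mathbb E\,\mathrm{Var}(Y_t\mid X_0,\bar W=w^T)}{\pi_w}.$$

**Corollary 5 (Variance reduction).** *Take $\beta$ and $J$ as in Theorem 4, and let $\theta=\mathrm{ATE}(t)$ in an A/B test.*

*(a) Let $t\le T$. At every interior $\eta$, the local minimax variance is strictly below $V^{\rm base}(t)$ if $J\le t$ and $J<T$. Otherwise it equals $V^{\rm base}(t)$.*

*(b) Let $T<t\le\infty$. An estimator that is root-$n$ consistent uniformly over $\mathcal M$ exists if and only if $J\le T$. In that case the local minimax variance at interior points is $V_J$.*

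## 6 Examples

Suppose that the true kernels satisfy $\nu P_w=\nu$, although the analyst does not know this. Then every $\rho$ equals one, and the formulas below follow from (1) by orthogonality of its increments.

**Effect during the experiment.** In an A/B test with $P_1=P_0$ and $J\le t\le T$,
$$V_J=\Big(\frac1{\pi_0}+\frac1{\pi_1}\Big)\Big\{\sum_{k<J}\mathbb ED_k^2+\frac{1}{T-J+1}\,\mathbb E\Big(\sum_{k=J}^tD_k\Big)^2\Big\},$$
where all $D_k$ are evaluated on one stationary transition. The first $J-1$ transitions cannot be pooled over time, and the others can.

**Long-run mean.** For $\theta=\mu(1^\infty)$, let $\sigma^2=\mathbb ED_\infty^2$ under treatment $1$. Let $N_J$ be the expected number of blocks $1^J$ in $\bar W$. Then
$$V_J=\sigma^2/N_J .$$
A balanced A/B test has $N_J=(T-J+1)/2$. Independent fair coin flips in every period give $N_J=2^{-J}(T-J+1)$. For $d=20$ and $T=10$, the values of $V_J/\sigma^2$ are:

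| $\beta$ | $J$ | A/B test | Coin flips |
|---|---|---|---|
| 6 | 1 | 0.20 | 0.20 |
| 3 | 3 | 0.25 | 1 |
| 1.5 | 6 | 0.40 | 12.8 |
| 0.95 | 10 | 2 | 1024 |

The classical efficiency bound is $0.20$ in every cell. It cannot distinguish the two designs, whose attainable variances differ by a factor of $2^{J-1}$.

## 7 Conclusion

Under Assumptions 1–3 and away from the integer thresholds, a first-order transition model with smoothness $\beta$ is worth exactly what classical theory assigns to a model of order $\max\{1,\lfloor d/(2\beta)\rfloor\}$. This order determines which regime means can be estimated at the root-$n$ rate, and with what variance.

**Limitations.** When $d/(2\beta)=J\in\{2,3,\dots\}$, our proofs only place the risk for $J$-covered regimes between $V_{J-1}$ and $V_J$. The number of periods is fixed, regimes are static, and $\beta$ and $M$ are known. The estimator is built to prove attainability. It relies on extensive sample splitting and has not been tested numerically.

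## References

- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.*
- Chihara, N., Oka, T., Matsubara, Y., Sakurai, Y. and Yasui, S. (2026). Modeling covariate transition for efficient estimation of longitudinal treatment effects in randomized experiments. *ICML*; arXiv:2605.31443.
- Duan, Y. and Wainwright, M. (2022). Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.*
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli.*
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica.*
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*
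- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR.*
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.*
- Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.*
- Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.
- Lorpaiboon, C., Guo, S., Strahan, J., Weare, J. and Dinner, A. (2024). Accurate estimates of dynamical statistics using memory. *J. Chem. Phys.*
- Mori, H. (1965). Transport, collective motion, and Brownian motion. *Prog. Theor. Phys.*
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.
- Ritov, Y. and Bickel, P. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.*
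- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections.*
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate asymptotic theory for semi-parametric models. *Stat. Med.*
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Shi, C., Wan, R., Chernozhukov, V. and Song, R. (2021). Deeply-debiased off-policy interval estimation. *ICML.*
- Tran, A., Bibaut, A. and Kallus, N. (2024). Inferring the long-term causal effects of long-term treatments from short-term experiments. *ICML.*
- Yuan, C., Chandak, Y., Giguere, S., Thomas, P. and Niekum, S. (2021). SOPE: spectrum of off-policy estimators. *NeurIPS.*
- Zwanzig, R. (1961). Memory effects in irreversible thermodynamics. *Phys. Rev.*

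## Appendix A. Preliminaries

Constants $C$ and $c_0>0$ may change from line to line, and $n$ is large. In B.3 the constants are uniform over $\mathcal M$ and over covered words of length at most $t_n$. Operator norms refer to the sup norm. For a signed measure $\xi$, $\|\xi\|_\infty$ is the sup norm of its Lebesgue density.

Since $p_w\ge1/M$, each $P_w$ contracts oscillations and total variation distances by the factor $1-1/M$. Hence $\|D_k\|_\infty\le2(1-1/M)^{t-k}$. Every $\rho^u_k$ lies in $[1/M,M]$ and has bounded $C^\beta$ norm. Two facts follow.

- **(F1)** The function $\varphi_{J,u}$ is bounded, and $\kappa_u$ is a bounded linear functional of the direction. Both bounds are uniform in $u$.
- **(F2)** Extend a fixed word with $w$ to length $t$. Then $\mu$, $\kappa_u$ and, under coverage, $\varphi_{J,u}$ converge to those of $w^\infty$ with error $O(t(1-1/M)^t)$. The last convergence is in sup norm.

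We also use two published inequalities.

*Van Trees* (Gill and Levit, 1995). Let the data have a positive density with a bounded continuous derivative in $\tau\in[-A/2,A/2]$, and Fisher information at most $\mathcal I$. Under the squared-cosine prior on this interval, every estimator of $\tau$ has quadratic Bayes risk at least $(\mathcal I+40/A^2)^{-1}$.

*Efron–Stein* (1981). If a function of $K$ independent variables changes by at most $x$ when any one variable changes, its variance is at most $Kx^2$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

The function $\varphi_{J,u}$ is the score with $h=\Gamma_0-\mu(u)$ and
$$G_c(x_0,\dots,x_\ell)=\sum_{k:\,c_k(u)=c}\omega_k(x_0)D_k(x_{\ell-1},x_\ell).$$
The summands of any score are martingale differences given $\bar W$. Therefore
$$\mathbb E[\varphi_{J,u}S]=\nu(h\Gamma_0)+\sum_k\sum_j\mathbb E\big[1\{c_j(\bar W)=c_k(u)\}\,\omega_k(X_{j^\circ})\,D_kG_{c_k(u)}\big].$$
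After summing over $j$ and $\bar W$, the first state of the block has measure $\omega_km_{c_k(u)}\nu=\nu^u_{k^\circ}$. The block then moves under $c_k(u)$. So the right side is $\kappa_u$. Sum over $u$. ∎

### B.2 Proof of Lemma 2

Telescoping $\nu^u_k\hat\Gamma_k$ gives $\mu(u)=\nu\hat\Gamma_0+\sum_k\nu^u_{k-1}\gamma_k$. By (4),
$$\mathbb E\hat\psi=\nu\hat\Gamma_0+\sum_k\lambda_kP_{k^\circ+1}\cdots P_{k-1}\gamma_k .$$
The terms with $k<J$ agree because $\lambda_k=\nu$. For $k\ge J$, a second telescoping gives
$$\nu^u_{k-J}-\lambda_k=\sum_{s=0}^{k-J}\zeta_sP_{s+1}\cdots P_{k-J}.$$
Subtracting the two expressions proves the lemma. ∎

### B.3 Proof of Theorem 3

**Step 1. Pilots.** By Hoeffding's inequality, with probability $1-O(n^{-2})$ all histogram averages are within $n^{-1/3}$ of their means. The cell probabilities involved are at least of order $n^{-1/5}$, and the ratio estimated for $I\times I'$ is an average of $p_w$ over that cell. So the histogram has sup error $O(n^{-c_0})$.

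Errors add over at most $t_n$ recursion steps, and passing to a nearest point at most doubles them. Thus $\hat\Gamma_k$ and $\hat\omega_k$ have sup error at most $\varepsilon=n^{-c_0}$. Consequently $\gamma_k$ and $d\zeta_s/d\nu$ have sup norm at most $C\varepsilon$ and $C^\beta$ norm at most $C$. Also,
$$\|\hat\psi-\mu(u)-\varphi_{J,u}\|_\infty\le Ct_n\varepsilon .\tag{6}$$

There are boundedly many distinct measures $\varpi_j$. Each Gram matrix is block diagonal, with blocks of fixed size and eigenvalues in $[M^{-2},M^2]$. The entries of $\hat\Omega_j$ are averages of variables whose size and variance are at most $CK$. By Bernstein's inequality, with probability $1-O(n^{-2})$ every block has error at most $n^{-\delta/3}$.

Then $|Q_j|\le CK$, the kernel $Q_j(x,y)$ vanishes unless $x$ and $y$ share a cube, and $\|\hat\Pi-\Pi\|\le Cn^{-\delta/3}$. Since $\hat\Pi\Pi=\Pi\hat\Pi=\hat\Pi$,
$$\tilde\Pi=\Pi-(\Pi-\hat\Pi)^q,\qquad \|\tilde\Pi-\Pi\|\le C/n .$$
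Until Step 5, we condition on a pilot fold with these properties.

**Step 2. Truncation of the memory.** The local form of $\Pi$ gives $\|\Pi\|\le C$, and Taylor's theorem gives $\|Rg\|_\infty\le Ca\|g\|_{C^\beta}$.

Suppose $d\xi/d\nu$ has bounded $C^\beta$ norm. Then so does $g=d\xi/d\varpi_j$, and self-adjointness gives
$$|\xi Rv|=|\langle Rg,v\rangle_{L^2(\varpi_j)}|\le Ca\|v\|_\infty .$$
Hence $\|RP\|$, $\|PR\|$ and $\|\zeta R\|$ are all at most $Ca$.

Let $y_i=P^i\gamma$ and $z_i=\Pi y_i$. The $y_i$ have bounded $C^\beta$ norm, and $\|z_i\|_\infty\le C\varepsilon$. Iterating $y_i=z_i+RPy_{i-1}$ gives, for $0\le m\le i$,
$$y_i=\sum_{l=0}^m(RP)^lz_{i-l}+(RP)^mRy_{i-m}.\tag{7}$$
For $m=J-1$, the last term is $O(a^J)$ and is fixed by $R$. Applying $P$ or $\zeta$ to it therefore gives $O(a^{J+1})$.

Apply $\Pi P$ to (7) for $y_{i-1}$ with $m=\min(i,J)-1$, and apply $\zeta$ to (7) for $y_L$ with $m=J-1$. Then replace $\Pi$ by $\tilde\Pi$. Put $r_n=a^{J+1}+1/n$, so that $r_n\le n^{-1/2-c_0}$ by the choice of $\delta$. We obtain
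$$z_i=\sum_{l<\min(i,J)}\tilde B_lz_{i-1-l}+1\{i<J\}\tilde v_i+O(r_n),\qquad b_{s,k}=\sum_{l<J}\tilde U_lz_{L-l}+O(r_n).\tag{8}$$
The first error is in sup norm.

**Step 3. Error of one estimated operator.** For a random function $v$, let $\|v\|_*=\sup_x\{\mathbb Ev(x)^2\}^{1/2}$. By Minkowski's inequality, a deterministic kernel operator $A$ satisfies $\|Av\|_*\le\|A\|\,\|v\|_*$.

Let $A$ be a factor (3) and $\hat A$ its sample version. Let $v$ be independent of $\hat A$, and let $\xi$ be a deterministic signed measure. We have
$$\mathbb E\,Q_j(x,X_{j'})^2\le CK,\qquad \sup_y\Big|\int Q_j(x,y)\,\xi(dx)\Big|\le C\|\xi\|_\infty .$$
Computing the variance of an average of $N$ terms gives
$$\|(\hat A-A)v\|_*\le C\sqrt{K/N}\,\|v\|_*,\qquad \|\xi(\hat A-A)v\|_{L^2}\le CN^{-1/2}\|\xi\|_\infty\|v\|_* .\tag{9}$$

We also have $\|A\|\le C$, $\|\xi A\|_\infty\le C\|\xi\|_\infty$ and $K\le N$. The identity
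$$\hat A_1\cdots\hat A_m-A_1\cdots A_m=\sum_iA_1\cdots A_{i-1}(\hat A_i-A_i)\hat A_{i+1}\cdots\hat A_m$$
therefore extends (9) to products of boundedly many independent factors. So (9) applies to $\hat B_l-\tilde B_l$, and to $\hat v_l-\tilde v_l$ with $\|v\|_*$ replaced by a constant. The weights in (4) are bounded, so the same identity gives
$$\|(\hat U_l-\tilde U_l)v\|_{L^2}\le CN^{-1/2}\|v\|_* .$$

**Step 4. Propagation.** Let $\Delta_i=\hat z_i-z_i$. By (5) and (8),
$$\Delta_i=\sum_l\tilde B_l\Delta_{i-1-l}+\Xi_i+O(r_n),\qquad \Xi_i=\sum_l(\hat B_l-\tilde B_l)\hat z_{i-1-l}+1\{i<J\}(\hat v_i-\tilde v_i).$$
Since $B_0=P-RP$ and $\|B_l\|\le Ca$ for $l\ge1$, we have $\sum_l\|\tilde B_l\|\le1+Ca+C/n$. Moreover $at_n\to0$. Solving the recursion gives
$$\Delta_i=\sum_{j\le i}F_{ij}\Xi_j+O(t_nr_n),$$
with deterministic operators satisfying $F_{ii}=\mathrm{Id}$ and $\|F_{ij}\|\le C$. For $j<i$, the operator $F_{ij}=\sum_lF_{i,j+1+l}\tilde B_l$ has the form $F'P$ with $\|F'\|\le C$. As $P$ has a bounded density, $\|\xi F_{ij}\|_\infty\le C\|\xi\|_\infty$ for all $j\le i$.

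Let $z^*=\max_i\|\hat z_i\|_*$, which is finite. The first bound in (9) yields
$$z^*\le C\varepsilon+Ct_n\big\{\sqrt{K/N}\,(1+z^*)+r_n\big\},$$
so $z^*\le n^{-c_0}$. Next,
$$\hat b_{s,k}-b_{s,k}=\sum_l(\hat U_l-\tilde U_l)\hat z_{L-l}+\sum_l\tilde U_l\Delta_{L-l}+O(r_n).$$
We have $\|\tilde U_l\|_\infty\le C\varepsilon$. Applying the second bound in (9) with $\xi=\tilde U_lF_{L-l,j}$ gives
$$\|\hat b_{s,k}-b_{s,k}\|_{L^2}\le CN^{-1/2}(z^*+t_n\varepsilon)+Ct_nr_n\le n^{-1/2-c_0}.\tag{10}$$

**Step 5. Conclusion.** Let $\mathbb P'$ be the main-fold average. By Lemma 2, before clipping,
$$\hat\mu(u)-\mu(u)-\mathbb P'\varphi_{J,u}=(\mathbb P'-\mathbb E)(\hat\psi-\varphi_{J,u})+\sum_{s,k}(\hat b_{s,k}-b_{s,k}).$$
There are at most $t_n^2$ pairs $(s,k)$. By (6) and (10), the right side is $O(n^{-1/2-c_0})$ in $L^2$.

Clipping cannot increase this error when $C_0\ge1+\sup|\varphi_{J,u}|$. Pilot failure adds $O(n^{-2})$ to its mean square. Finally, $(\mathbb P'-\mathbb P_n)g$ has $L^2$ norm $o(n^{-1/2})\|g\|_\infty$ for every bounded $g$. This proves the expansion for finite words, and (F2) extends it to $w^\infty$.

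For the uniform statement, sum the $O(n^{-1/2-c_0})$ errors over $t\le t_n$ and use (F2) for $t>t_n$. The passage from $\mathbb P'$ to $\mathbb P_n$ is uniform in $t$ because $\sum_t\|\varphi_{J,w^{t+1}}-\varphi_{J,w^t}\|_\infty\le C$. ∎

### B.4 Imitating an Order-$J$ Perturbation

**Lemma 6.** *Let $J=1$ or $J<d/(2\beta)$, and let $\eta$ be interior. For every direction (2) with $\kappa\ne0$, and all $A,r>0$,*
$$\liminf_n\ \inf_{\tilde\theta}\ \sup_{\eta'\in\mathcal M:\ \mathrm{dist}(\eta',\eta)\le r}\mathbb E_{\eta'}\min\big\{n(\tilde\theta-\theta(\eta'))^2,\ \kappa^2A^2\big\}\ \ge\ \frac{\kappa^2}{\mathbb ES^2+40/A^2}.$$
*Coverage is not assumed.*

*Proof.* Constants may depend on $A$, $\eta$ and the direction.

**Step 1. Reduction to products.** Let $c^-$ be $c$ without its first letter, and put $G_\emptyset=0$. Define
$$H_c(x_0,\dots,x_\ell)=G_c(x_0,\dots,x_\ell)-G_{c^-}(x_1,\dots,x_\ell)\in\mathcal H_c .$$
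Then $G_c$ is the sum of the $H_{c'}$ over the suffixes $c'$ of $c$. So $S$ equals $h(X_0)$ plus one term $H_c$ for each occurrence in $\bar W$ of each word $c$ of length at most $J$.

Multiplication by $\prod_kp_{c_k}(x_{k-1},x_k)$ maps $\mathcal H_c$ isomorphically onto the square-integrable functions with zero $\nu$-mean in their last coordinate. Hence finite sums of functions
$$\frac{g_0(x_0)\cdots g_\ell(x_\ell)}{\prod_{k=1}^\ell p_{c_k}(x_{k-1},x_k)},\qquad g_k\in C^\infty,\quad \nu g_\ell=0,\tag{11}$$
are dense in $\mathcal H_c$. Here $c_k$ is the $k$th letter of $c$.

Both $\kappa$ and $\mathbb ES^2$ are continuous in the direction, and an approximating direction can be rescaled to keep $\kappa$ unchanged. We may thus assume that $h$ is smooth and each $H_c$ is such a finite sum. Call each term (11) a *string*.

**Step 2. A prior on first-order chains.** Choose a new $\delta>0$, with $(1+\delta)\beta/d<1/(2J)$ if $J\ge2$. Divide $\mathcal X$ into $K\asymp n^{1+\delta}$ equal cubes.

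Define a function $\varsigma$ on each cube $I$ as the product of a smooth cutoff vanishing near $\partial I$ and a smooth step from $-1$ to $1$ in the first coordinate. Give both transition layers relative width $1/\log n$. By the intermediate value theorem, the step can be placed so that $\int_I\varsigma\,d\nu=0$. Then $|\varsigma|\le1$, $\varsigma^2\to1$ in measure, and the derivatives of order $m$ are $O((K^{1/d}\log n)^m)$.

Write the parameter $\tau\in[-A/2,A/2]$ as $A\cos\vartheta$, with $\vartheta$ in the range of the arccosine. Then $d\vartheta/d\tau$ is bounded.

For each string, of length $\ell$, draw uniform phases $\Theta_{k,I}$ for $0<k<\ell$ and all cubes $I$. All phases, including those of different strings, are independent. Set
$$\chi_0=1,\qquad \chi_k(x)=\varsigma(x)e^{\mathrm i\Theta_{k,I}}\quad(x\in I,\ 0<k<\ell),\qquad \chi_\ell=e^{\mathrm i\vartheta}.$$
For $k=1,\dots,\ell$, add to $p_{c_k}(x,y)$ the *link*
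$$\Big(\frac{A}{2\sqrt n}\Big)^{1/\ell}g_{k-1}(x)\,\Big\{\overline{\chi_{k-1}(x)}\,\chi_k(y)+\chi_{k-1}(x)\,\overline{\chi_k(y)}\Big\},$$
multiplied by $g_\ell(y)$ when $k=\ell$. Each link is real and has zero $\nu$-integral in $y$. The perturbed functions are therefore transition densities with respect to $\nu$.

Also replace the baseline law by $(1+\tau h/\sqrt n)\nu$. Relative to the new baseline, the transition densities are divided by $1+\tau h(y)/\sqrt n$.

Links with $\ell=1$ have $C^\beta$ norm $O(n^{-1/2})$. The others have norm
$$O\big(n^{-1/(2J)}(K^{1/d}\log n)^\beta\big)=o(1).$$
So for large $n$, every perturbed parameter $\eta'$ lies in $\mathcal M$ and within distance $r$ of $\eta$.

**Step 3. Averaging over phases.** The likelihood ratio of a trajectory with respect to $\eta$ has one baseline factor and one factor per transition. Expand this product. In each term, a transition contributes either $1$ or one of the two conjugate halves of a link divided by $p_w$. We call the two halves positive and negative.

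*(i) One trajectory in distinct cubes.* Suppose the states of a trajectory of length $t\le t_n$ lie in distinct cubes. A phase attached to the cube of $X_j$ can then appear only in transitions $j$ and $j+1$. A term survives averaging only if its links form complete strings on consecutive transitions, each with constant sign.

The two signs of a complete string together contribute
$$\frac A{2\sqrt n}\big(e^{\mathrm i\vartheta}+e^{-\mathrm i\vartheta}\big)=\frac\tau{\sqrt n}$$
times (11) times $\prod_{0<k<\ell}\varsigma(x_k)^2$. The averaged ratio is thus a polynomial in $\tau/\sqrt n$ whose $m$th coefficient is at most $(Ct)^m$ in absolute value. It equals
$$1+\tau S_n/\sqrt n+O(t^2/n).\tag{12}$$
Here $S_n$ is the score along that trajectory, with the factors $\varsigma^2$ inserted in the strings. The $\tau$-derivative of the remainder obeys the same bound. The modified strings still lie in $\mathcal H_c$, and they converge in $L^2$ to the original ones.

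*(ii) Several trajectories.* For a set $\mathcal C$ of units, let $\Lambda_{\mathcal C}$ be the phase average of the product of their likelihood ratios. Each factor has a bounded logarithmic derivative, so $|\partial_\tau\log\Lambda_{\mathcal C}|\le C|\mathcal C|$. We claim that for each fixed integer $m_0$,
$$|\partial_\tau\log\Lambda_{\mathcal C}|\le C_{m_0}\,n^{-1/2}\qquad\text{whenever }|\mathcal C|\le m_0,\tag{13}$$
however the units share cubes.

Fix a term of the expansion and a string. Let $n_k$ be the number of positive minus the number of negative occurrences of its $k$th link. The exponents of the phases $\Theta_{k,I}$ sum over $I$ to $n_k-n_{k+1}$. A surviving term therefore has $n_1=\dots=n_\ell$.

If the term depends on $\vartheta$, then $n_\ell\ne0$ for some string. All $\ell$ links of that string then occur, and the term is $O(n^{-1/2})$. The baseline factors also have derivative $O(n^{-1/2})$. There are boundedly many terms and $\Lambda_{\mathcal C}=1+o(1)$, so (13) follows.

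**Step 4. Fisher information of the mixture.** Let
$$d_i=\partial_\tau\log\big(\Lambda_{\{1,\dots,i\}}/\Lambda_{\{1,\dots,i-1\}}\big).$$
These are scores of conditional densities, hence martingale differences under the mixture. The Fisher information is $\sum_i\mathbb Ed_i^2$.

Join two units if they visit a common cube. Let $\mathcal C_i$ be the component of unit $i$ among the first $i$ units. Phases of different cubes are independent, so $\Lambda$ factorizes over components. Thus
$$d_i=\partial_\tau\log\Lambda_{\mathcal C_i}-\partial_\tau\log\Lambda_{\mathcal C_i\setminus\{i\}} .$$

Given the phases, units are independent and have bounded trajectory densities. Hence unit $i$ has a neighbor, or visits some cube twice, with probability $O(n/K)$. Counting trees on $m_0+1$ units that contain $i$ gives
$$\Pr(|\mathcal C_i|>m_0)\le C_{m_0}(n/K)^{m_0}.$$
Take $m_0\ge4/\delta$ and distinguish three cases.

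- If $|\mathcal C_i|>m_0$, then $|d_i|\le Cn$. The total contribution is $O(n\cdot n^2\cdot n^{-4})=o(1)$.
- If $|\mathcal C_i|\le m_0$ and unit $i$ has a neighbor or a repeated cube, then (13) applies. The total contribution is $O(n/K)=o(1)$.
- Otherwise (12) gives $d_i=S_n/\sqrt n+O(1/n)$.

Each unit's marginal likelihood ratio is uniformly $1+o(1)$. The Fisher information is therefore at most $\mathbb ES^2+o(1)$, uniformly in $\tau$.

**Step 5. The target.** Consider a word $u$ of length $t\le t_n$. Under $\eta$, a trajectory that follows $u$ repeats a cube with probability $O(t^2/K)$. Its likelihood ratio is always at most $(1+Cn^{-1/(2J)})^{t+1}\le C$. By (12), the phase average of $\mu_{\eta'}(u)$ is
$$\mu_\eta(u)+\frac{\tau}{\sqrt n}\,\mathbb E_u[S_nf(X_t)]+O(t^2/n).$$
The summands of $S_n$ are martingale differences, so $\mathbb E_u[S_nf(X_t)]$ is the derivative in (2) for the modified direction. By (F1), it equals $\kappa_u+o(1)$.

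Changing the phases of one cube $I$ changes a transition law by $O(1/K)$ in total variation, unless it starts in $I$. Every marginal law gives $I$ mass $O(1/K)$. So $\mu_{\eta'}(u)$ changes by $O(t/K)$, and Efron–Stein bounds its variance by $Ct^2/K=o(1/n)$.

Perpetual regimes are handled by (F2) with $t=t_n$. Thus, in $L^2$ over the phases and uniformly in $\tau$,
$$\sqrt n\,\{\theta(\eta')-\theta(\eta)\}=\kappa\tau+o(1).\tag{14}$$

**Step 6. Conclusion.** Given $\tilde\theta$, let $\tilde\tau$ be $\sqrt n\{\tilde\theta-\theta(\eta)\}/\kappa$ clipped to $[-A/2,A/2]$. Then
$$\kappa^2(\tilde\tau-\tau)^2\le\min\big\{\big(\sqrt n\{\tilde\theta-\theta(\eta)\}-\kappa\tau\big)^2,\ \kappa^2A^2\big\}.$$
The truncated square is Lipschitz. By (14), we may replace $\kappa\tau$ on the right by $\sqrt n\{\theta(\eta')-\theta(\eta)\}$, at a cost of $o(1)$ in expectation. Van Trees' inequality and Step 4 finish the proof. ∎

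### B.5 Proof of Theorem 4

The choice of $J$ ensures both that $(J+1)\beta>d/2$ and that Lemma 6 applies.

**(a)** By Theorem 3, $\limsup_n\mathcal R_n(\eta,r)$ is at most the supremum of $V_J$ over the neighborhood. By (1) and (F2), $V_J$ is continuous in $\eta$. This gives the upper bound.

The lower bound is trivial if $V_J=0$. Otherwise, Lemma 1 allows the choice $S=\varphi_J$, for which $\kappa=\mathbb ES^2=V_J$. Lemma 6 gives
$$\liminf_n\mathcal R_n(\eta,r)\ge\frac{V_J^2}{V_J+40/A^2}.$$
Let $A\to\infty$.

**(b)** Take $\nu$ uniform. Since $f$ is not constant, there is a smooth $g$ with $\nu g=0$, $\nu g^2=1$ and $\nu(gf)>0$. For all $w$, set
$$p_w(x,y)=p(x,y):=1+\epsilon\, g(x)g(y).$$
This parameter is interior for small $\epsilon>0$.

Let $c$ be the missing context, $\ell$ its length and $u$ its regime. Take $G_c=g(x_\ell)/p(x_{\ell-1},x_\ell)$, and set all other components of the direction to zero. Then $S=0$ almost surely. For finite $u$,
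$$\kappa=\alpha_u\,\nu(gf)\sum_{k:\,c_k(u)=c}\epsilon^{\,t-k}\ne0 .$$
For perpetual $u$, the sum is replaced by $1/(1-\epsilon)$.

Choose $A$ with $\kappa^2A^2=80B^2$. The lower bound in Lemma 6 is then $2B^2$. The expected loss there is at most $B^2+80B^2\Pr(\sqrt n|\tilde\theta-\theta|>B)$, and the claim follows. ∎

### B.6 Proof of Corollary 5

**(a)** For $t\le T$, both regimes are covered at every order. Suppose $t<J$ or $J\ge T$. Then each context occurs at a single time and $\omega_k=1/\pi_w$. The sum in (1) telescopes to
$$1\{\bar W=w^T\}\,\{Y_t-P_w^tf(X_0)\}/\pi_w,$$
so $V_J=V^{\rm base}(t)$.

Now let $J\le t$ and $J<T$. By Lemma 1, $\varphi_J$ is the orthogonal projection of $\varphi_T$ onto the order-$J$ scores. Equality of the variances would make $\varphi_T$ such a score. In arm $1$, its increments at times $J,\dots,T$ would then all be the same function of the last $J+1$ states, almost everywhere.

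If $t<T$, compare times $t$ and $T$. This gives $f(y)-P_1f(x)=0$, so $f$ is constant.

If $t=T$, compare times $T-1$ and $T$. This shows that $f-P_1f$ is constant. Integrating against the invariant law shows that the constant is zero, and contraction then forces $f$ to be constant.

Both conclusions contradict the assumption on $f$. Hence $V_J<V^{\rm base}(t)$, and Theorem 4(a) gives the claim.

**(b)** If $J\le T$, both regimes are $J$-covered, and Theorems 3 and 4(a) apply. If $J>T$, the regime $1^t$ has a context that consists of more than $T$ ones. This context is missing from the design and does not belong to $0^t$, so Theorem 4(b) applies. ∎
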